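\documentclass[1p]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Zf}{\mathbb{Z}_4}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\begin{frontmatter}

\title{A characterization of optimal codebooks from pencils of $\mathbb{Z}_4$-valued quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qi, Mesnager and Tang showed that certain $\Zf$-valued quadratic forms, built from a chain of subfields of odd index in $\F_{2^m}$, give $(2^{2m}+2^m,2^m)$ codebooks achieving the Levenshtein bound. We replace their sufficient condition by a necessary and sufficient one, for every $m$ and for a much larger class. The codewords are partial Gauss sums of the pencil $Q(u,w)+2\tr(auw)$, where $Q$ is an arbitrary $\Zf$-valued quadratic form and the sums run over the cosets of an arbitrary additive subgroup of order $2^m$. We prove that such a codebook is optimal if and only if it comes from an explicit recursion along a chain of subfields of odd index. No symmetry and no linearity over a subfield is assumed. This is a converse to the construction of Kantor and Williams. As consequences, we list all optimal families of the shape $f_a(x)=\Phi(ax,x)$ with $\Phi$ quadratic, and all commutative presemifields $xy+(x\Lambda(y)+y\Lambda(x))^2$ with $\Lambda$ additive.
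\end{abstract}

\end{frontmatter}

\section{Introduction}

An $(N,K)$ codebook $\cC$ is a list $(\mathbf{c}_0,\ldots,\mathbf{c}_{N-1})$ of unit vectors in $\mathbb{C}^K$, and its alphabet is the set of their entries. In code division multiple access, compressed sensing and quantum state determination one wants
$$
I_{\max}(\cC)=\max_{i<j}|\mathbf{c}_i\mathbf{c}_j^H|
$$
to be small. Two lower bounds limit what is possible:
\begin{itemize}
\item Welch \cite{W74}: $I_{\max}(\cC)^2\geq \frac{N-K}{(N-1)K}$ for $N\geq K$;
\item Levenshtein \cite{L83}: $I_{\max}(\cC)^2\geq \frac{2N-K^2-K}{(N-K)(K+1)}$ for $N>K^2$, with a companion bound for real codebooks.
\end{itemize}
The classical families achieving the Levenshtein bounds are:
\begin{itemize}
\item real $(2^{2m-1}+2^m,2^m)$ codebooks with $4$ letters, $m$ even \cite{CCKS97,ZDL14,DMTX18};
\item $(p^{2m}+p^m,p^m)$ codebooks with $p+2$ letters, $p$ an odd prime \cite{WF89,DY07};
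\item $(2^{2m}+2^m,2^m)$ codebooks with $6$ letters \cite{CCKS97,HY17,QMT19}.
\end{itemize}
Recent constructions from bent and perfect nonlinear functions are in \cite{K26,HXHJ26}. This paper concerns the third family.

Following work of Zhou, Ding and Li \cite{ZDL14} on the real case, Heng and Yue \cite{HY17} obtained such codebooks from $\Zf$-valued quadratic forms involving one subfield of $\F_{2^m}$. Ding, Mesnager, Tang and Xiong \cite{DMTX18} used a chain of subfields in the real case. Qi, Mesnager and Tang \cite{QMT19} did the same over $\Zf$. Their main theorem gives explicit forms $f$, one for each suitable choice of coefficients in a chain of subfields of odd index, such that the forms $f(ax)$ yield an optimal codebook.

The most general construction of this type comes from finite geometry. Every binary symplectic spread gives an optimal codebook \cite{CCKS97}. Kantor \cite{K82} obtained new symplectic spreads by lifting a given one to an orthogonal spread and projecting back. Kantor and Williams \cite{KW04} iterated this along a chain of subfields, starting from the desarguesian spread. The process produces flag-transitive planes \cite{KW96}, semifield planes \cite{KW04} and nearly flag-transitive planes \cite{KW10}, and it accounts for the forms of \cite{QMT19}. The number of inequivalent codebooks it yields is not bounded by any polynomial in $2^m$; see \cite{K12}. All these results give sufficient conditions. They do not say whether the subfields must form a chain, whether the indices must be odd, or whether subfields are needed at all.

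We answer these questions for a class whose definition does not mention subfields. For any $\Zf$-valued quadratic form $Q$ on $\F_{2^m}^2$ and any additive surjection $\pi:\F_{2^m}^2\to\F_{2^m}$, consider the standard basis together with the vectors
\begin{equation}\label{eq:words}
\Bigl(2^{-m}(-1)^{\tr(\lambda x)}\sum_{\pi(u,w)=x}\ii^{\,Q(u,w)+2\tr(auw)}\Bigr)_{x\in\F_{2^m}},
\qquad a,\lambda\in\F_{2^m},
\end{equation}
where $\ii=\sqrt{-1}$. Our results hold for every $m$.
\begin{itemize}
\item Theorem \ref{thm:main} determines all pairs $(Q,\pi)$ for which this is an optimal codebook. They are exactly the pairs coming from the process of Kantor and Williams.
\item Theorem \ref{thm:explicit} gives a closed formula for all optimal families $f_a(x)=\Phi(ax,x)$ with $\Phi$ quadratic. The main theorem of \cite{QMT19} is a special case of one of its two implications.
\item Proposition \ref{prop:semifield} is a converse to Kantor's construction of commutative semifields \cite{K03}.
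\end{itemize}
The new part of these statements is the necessity, which to our knowledge has not been proved before. The sufficiency is due in substance to Kantor and Williams, and we include a short proof. We do not obtain new parameters or new spreads; the point is that this class contains no further spreads. We make no claim about optimal codebooks outside the class (\ref{eq:words}).

Section 2 collects facts on finite fields, $\Zf$-valued quadratic forms and codebooks. Section 3 proves the characterization and its consequences, and Section 4 concludes.

\section{Preliminaries}

This section fixes notation and records the tools used later.

\subsection{Finite fields and Galois rings}

Throughout, $\F=\F_{2^m}$. The trace from $\F$ to a subfield $\K$ is $T_\K$, and $\tr$ is the absolute trace. For $x\in\F$, let $\tau(x)\in\Zf$ be the trace of the Teichm\"uller representative of $x$ in the Galois ring $\mathrm{GR}(4,m)$. It satisfies \cite{HKCSS94}
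$$
\tau(x+y)=\tau(x)+\tau(y)+2\tr(xy).
$$

An \emph{odd chain} is a sequence of fields $\F=\K_0\supsetneq \K_1\supsetneq\cdots\supsetneq \K_r$ with $r\geq0$ and $[\F:\K_r]$ odd. We write $T_i=T_{\K_i}$, so $T_0$ is the identity. With $n_i=[\F:\K_i]$, put
$$
q_i(x)=\tr\Bigl(\sum_{s=1}^{(n_i-1)/2}x^{|\K_i|^s+1}\Bigr).
$$
Expanding gives
\begin{equation}\label{eq:qi}
q_i(x+y)+q_i(x)+q_i(y)=\tr\bigl(y(T_i(x)+x)\bigr).
\end{equation}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\begin{lemma}\label{lem:poly}
Let $\K=\F_q$ and $n=[\F:\K]$. Let $h$ be a multi-affine polynomial over $\F$ in the variables $X_j,X_j'$, $0\leq j<n$. For $a,b\in\F$, let $h(a,b)$ be its value at $X_j=a^{q^j}$, $X_j'=b^{q^j}$. These values determine $h$. Suppose that they all lie in $\K$.
\begin{enumerate}
\item[(1)] If $h(a,b)$ is never zero, then $h$ is constant.
\item[(2)] If $h(a,b)=0$ exactly when $a=b$, then $h=c\prod_j(X_j+X_j')$ with $c\neq0$.
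\end{enumerate}
\end{lemma}

\begin{proof}
Distinct multi-affine monomials become distinct monomials of degree less than $2^m$ in each of $a$ and $b$. This proves the first assertion.

Let $q=2^e$, and take new variables $A_s,A_s'$ for $0\leq s<m$. For $0\leq i<e$, obtain $h_i$ from $h$ by raising the coefficients to the power $2^i$ and replacing $X_j,X_j'$ by $A_{ej+i},A'_{ej+i}$. The $h_i$ have disjoint sets of variables, so $\prod_ih_i$ is multi-affine. Its value at $A_s=a^{2^s}$, $A_s'=b^{2^s}$ is $h(a,b)^{q-1}$. By the first assertion for the subfield $\F_2$, the product is $1$ in case (1) and $\prod_s(A_s+A_s')$ in case (2). Unique factorization gives the stated form of $h_0$, and hence of $h$.
\end{proof}

\subsection{$\Zf$-valued quadratic forms}

A $\Zf$-valued quadratic form on an $\F_2$-space $V$ is a map $Q:V\to\Zf$ with
$$
Q(x+y)=Q(x)+Q(y)+2B_Q(x,y),
$$
where $B_Q$ is a symmetric $\F_2$-bilinear form. We use the following standard facts \cite{B72,S09}. Every symmetric bilinear form is $B_Q$ for some $Q$, and $Q$ is unique up to adding twice a linear functional. If $\dim V=m$ and the radical of $B_Q$ has dimension $k$, then
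\begin{equation}\label{eq:gauss}
\Bigl|\sum_{x\in V}\ii^{\,Q(x)+2\ell(x)}\Bigr|^2\in\{0,2^{m+k}\}
\end{equation}
for every linear functional $\ell$. The form $Q$ is \emph{generalized bent} if this quantity is always $2^m$. This happens if and only if $B_Q$ is nondegenerate.

For a square matrix $S$, let $S_J$ be the principal submatrix on an index set $J$. Empty determinants and Pfaffians equal $1$. The bordered matrix in the next lemma is the one used in \cite[Section 7]{CCKS97}.

\begin{lemma}\label{lem:det}
Let $S,S'$ be symmetric matrices of the same order over a field of characteristic $2$.
\begin{enumerate}
\item[(1)] We have $\det(S+S')=\sum_J\det S_J\det S'_{J^c}$. If both matrices are alternating, then $\Pf(S+S')=\sum_J\Pf S_J\Pf S'_{J^c}$.
\item[(2)] Suppose that $S_{jj}=d_j^2$ for a column vector $d$, and let $\widehat S=S+dd^T$, which is alternating. Then $\det S=\det\widehat S$ if the order is even, and
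$\det S=\det\left(\begin{smallmatrix}\widehat S&d\\ d^T&0\end{smallmatrix}\right)$ if the order is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\det S$, the terms of a permutation and its inverse cancel unless the two coincide. So $\det S$ is the sum, over all partitions of the index set into singletons $\{j\}$ and pairs $\{k,l\}$, of $\prod S_{jj}\prod S_{kl}^2$. Each factor is additive in $S$, and expanding gives the first formula in (1). The second is its square root.

Apply (1) to $S=\widehat S+dd^T$. This gives $\det S=\det\widehat S+\sum_jd_j^2\det\widehat S_{\{j\}^c}$. Alternating matrices of odd order are singular. Hence only the first term survives for even order, and only the sum survives for odd order. By the partition formula, that sum is the bordered determinant.
\end{proof}

\subsection{Codebooks from generalized bent $\Zf$-quadratic forms}

For $(N,K)=(2^{2m}+2^m,2^m)$ the Levenshtein bound is $I_{\max}\geq2^{-m/2}$. We call a list of $2^{2m}+2^m$ vectors in $\mathbb{C}^{2^m}$ an \emph{optimal codebook} if the vectors have norm one and $I_{\max}=2^{-m/2}$.

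Let $f=(f_a)_{a\in\F}$ be a family of $\Zf$-valued quadratic forms on $\F$. Let $\cC_f$ consist of the standard basis and the vectors
$$
2^{-m/2}\bigl(\ii^{\,f_a(x)+2\tr(\lambda x)}\bigr)_{x\in\F},\qquad a,\lambda\in\F .
$$
Its entries lie in the six-letter alphabet $\{0,1,\pm2^{-m/2},\pm\ii\,2^{-m/2}\}$. We call $f$ \emph{complete} if $f_a-f_b$ is generalized bent whenever $a\neq b$. Vectors with the same $a$ are orthogonal. Inner products between vectors with $a\neq b$ are $2^{-m}$ times the sums in (\ref{eq:gauss}) for $f_a-f_b$. With Parseval's identity this gives the following known criterion \cite{CCKS97,HY17}.

\begin{lemma}\label{lem:complete}
The codebook $\cC_f$ is optimal if and only if $f$ is complete.
\end{lemma}

\section{Codebooks from pencils of $\Zf$-quadratic forms}

In this section we attach a space of $2\times2$ matrices to each pair $(Q,\pi)$, and we determine the spaces that give optimal codebooks.

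Let $Y=\F^2$, with the alternating form $[(u,w),(u',w')]=uw'+wu'$. Let $U=Y\times Y$, and view $z=(v,\xi)\in U$ as the matrix with rows $v$ and $\xi$. Then $\det z=[v,\xi]$ is a quadratic form on $U$, with polar form
$$
\langle (v,\xi),(v',\xi')\rangle=[v,\xi']+[v',\xi].
$$
Let $Q$ be a $\Zf$-valued quadratic form on $Y$, and let $\pi:Y\to\F$ be additive and surjective. Let $\cC(Q,\pi)$ be the standard basis together with the vectors (\ref{eq:words}). Define
$$
Z(Q,\pi)=\{(v,\xi)\in U:\ \pi(v)=0,\ \ \tr[\xi,v']=B_Q(v,v')\text{ for all }v'\in Y\}.
$$

Given an odd chain $\K_0\supsetneq\cdots\supsetneq\K_r$, start from $Z_0=\F y_0$, where $y_0\in U$ and $\det y_0\neq0$. For $1\leq i\leq r$, put
\begin{equation}\label{eq:chain}
Z_{i-1}^\circ=\{z\in Z_{i-1}:T_i(\det z)=0\},\qquad Z_i=Z_{i-1}^\circ+\K_iy_i,
\end{equation}
where $y_i\in U$ is any matrix with
$$
T_i(\det y_i)\neq0,\qquad T_i\langle y_i,z\rangle=0\ \text{ for all }z\in Z_{i-1}^\circ .
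$$
We call $Z_r$ a \emph{chain space}. We shall prove that $\cC(Q,\pi)$ is optimal if and only if $Z(Q,\pi)$ is a chain space.

For the proof, put $W_a=\{(v,av):v\in Y\}$ for $a\in\F$, and $W_\infty=\{0\}\times Y$. The determinant vanishes on each $W_a$. Left multiplication by $\mathrm{SL}_2(\F)$ preserves the determinant and permutes the $W_a$ transitively. For distinct $a,b\in\F\cup\{\infty\}$ we have $U=W_a\oplus W_b$, and we write $z=z_a+z_b$ accordingly.

An additive subgroup $Z\subseteq U$ is \emph{isotropic} if $\tr\langle Z,Z\rangle=0$. If $Z$ is also a $\K$-subspace, then $T_\K\langle Z,Z\rangle=0$. It follows that
$$
\beta_{ab}(z,z')=T_\K\langle z_a,z'\rangle=T_\K\langle z_a,z'_b\rangle
$$
is a symmetric $\K$-bilinear form on $Z$, with
\begin{equation}\label{eq:diag}
\beta_{ab}=\beta_{ba},\qquad \beta_{ab}(z,z)=T_\K(\det z).
\end{equation}
Its radical is the same for every subfield $\K$ over which $Z$ is linear. In particular, the radical is a subspace over each such field. When $\K$ is understood, we put
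$$
Z^\circ=\{z\in Z:T_\K(\det z)=0\},
$$
a $\K$-subspace of codimension at most one.

We call $Z$ \emph{admissible} if it is isotropic, $|Z|=2^m$, and all the forms $\beta_{ab}$ are nondegenerate on $Z$. In that case $Z\cap W_b=0$ for every $b$, since this intersection lies in the radical of $\beta_{ab}$. The first two lemmas translate optimality into admissibility.

\begin{lemma}\label{lem:dict}
Let $H$ be a $\K$-subspace of $Y$ with $|H|=2^m$, let $D$ be a symmetric $\K$-bilinear form on $Y$, and let
\begin{equation}\label{eq:graph}
Z=\{(v,\xi):v\in H,\ T_\K[\xi,\cdot\,]=D(v,\cdot\,)\}.
\end{equation}
For $a\in\F$, put $S_a=D+T_\K(a[\cdot\,,\cdot\,])$. If $S_a$ is nondegenerate on $H$, let $H_a$ be the $S_a$-orthogonal complement of $H$. Let $M_a$ be the restriction of $S_a$ to $H_a$, regarded as a form on $Y/H\cong H_a$.

Then $Z$ is admissible if and only if every $S_a$ is nondegenerate on $H$ and $M_a+M_b$ is nondegenerate for all $a\neq b$ in $\F$. Moreover, every admissible $\K$-subspace has the form (\ref{eq:graph}).
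\end{lemma}

\begin{proof}
The space $Z$ has $2^m$ elements, and it is isotropic because $D$ is symmetric. For $v\in Y$ and $(v',\xi')\in Z$,
$$
T_\K\langle(v,av),(v',\xi')\rangle=S_a(v,v').
$$
So $\beta_{a\infty}$ corresponds to the restriction of $S_a$ to $H$.

Suppose that these restrictions are nondegenerate, and let $a\neq b$ be in $\F$. By the same formula, the radical of $\beta_{ab}$ consists of the sums $(v,av)+(v',bv')$ with $v\in H_a$, $v'\in H_b$ that lie in $Z$. Such a sum lies in $Z$ if and only if $v+v'\in H$ and $S_a(v,\cdot\,)=S_b(v',\cdot\,)$. This says that $v$ and $v'$ have the same image in $Y/H$, and that this image lies in the radical of $M_a+M_b$. Hence the two radicals are isomorphic.

Finally, an admissible $\K$-subspace meets $W_\infty$ trivially. So it is the graph of a linear map $v\mapsto\xi$ on some subspace $H$. By isotropy, the pairing $(v,v')\mapsto T_\K[\xi,v']$ on $H\times Y$ is symmetric on $H\times H$. It therefore extends to a symmetric form $D$ on $Y$.
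\end{proof}

\begin{lemma}\label{lem:codebook}
The list $\cC(Q,\pi)$ is an optimal codebook if and only if $Z(Q,\pi)$ is admissible. In that case, up to multiplying codewords by scalars of modulus one, it equals $\cC_f$ for a complete family $f$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:dict} with $\K=\F_2$, $H=\ker\pi$ and $D=B_Q$. The form $Q_a(u,w)=Q(u,w)+2\tr(auw)$ has bilinear form $S_a$. Let $g_a$ be the vector (\ref{eq:words}) with $\lambda=0$.

If the codebook is optimal, then $g_a$ has norm one and all its entries have modulus at most $2^{-m/2}$. So $|g_a(0)|=2^{-m/2}$, and $S_a$ is nondegenerate on $H$ by (\ref{eq:gauss}). In both directions we may therefore assume this nondegeneracy for all $a$.

Let $\sigma_a:\F\to H_a$ be the inverse of $\pi|_{H_a}$, and put $f_a=Q_a\circ\sigma_a$. For $v\in H$ we have $Q_a(\sigma_a(x)+v)=f_a(x)+Q_a(v)$. Hence $g_a(x)=g_a(0)\,\ii^{f_a(x)}$, where $|g_a(0)|=2^{-m/2}$. The bilinear form of $f_a$ is $M_a$, so Lemmas \ref{lem:complete} and \ref{lem:dict} finish the proof.
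\end{proof}

The next lemma is the construction of \cite{K82,KW04} in our coordinates; see Remark \ref{rem:KW}.

\begin{lemma}\label{lem:suff}
Every chain space is admissible.
\end{lemma}

\begin{proof}
The space $Z_0$ is admissible by (\ref{eq:diag}) with $\K=\F$. Suppose that $Z_{i-1}$ is admissible, and work over $\K_i$. Since $Z_{i-1}$ has odd dimension, $\beta_{ab}$ is not alternating on it. So $Z_{i-1}^\circ$ is a hyperplane. This hyperplane has even dimension, and on it $\beta_{ab}$ is alternating with a radical of dimension at most one. Hence $\beta_{ab}$ is nondegenerate on $Z_{i-1}^\circ$.

The space $Z_i$ is isotropic and has $2^m$ elements. It is the $\beta_{ab}$-orthogonal sum of $Z_{i-1}^\circ$ and a line $\K_iy$ with $y\in y_i+Z_{i-1}^\circ$. As $\beta_{ab}(y,y)=T_i(\det y_i)\neq0$, the space $Z_i$ is admissible.
\end{proof}

For the converse we must produce a subfield. It will come from the following combinatorial lemma. Let $\cN$ be a finite set in which each $j$ assigns a colour $c_j(l)$ to every $l\neq j$. No relation between $c_j(l)$ and $c_l(j)$ is assumed. We say that $j$ is \emph{uniform} on a set $I\not\ni j$ if $c_j$ is constant on $I$. A \emph{ring} is a cyclic sequence of at least three distinct elements in which each member gives one colour to its successor and a single different colour to all the remaining members.

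For ordinary edge colourings of complete graphs, the lemma follows from theorems of Gallai \cite{G67} and Seinsche \cite{S74}.

\begin{lemma}\label{lem:split}
If $|\cN|\geq2$ and there is no ring, then $\cN$ has a partition into two nonempty parts such that every element is uniform on the part not containing it.
\end{lemma}

\begin{proof}
For $k\in\cN$, let $\cD_k$ be the digraph on $\cN\setminus\{k\}$ with an arc $j\to l$ when $c_j(l)\neq c_j(k)$. We claim that $k$ is uniform on every directed cycle of $\cD_k$. Suppose not, and let $p\geq2$ be the least length of a counterexample, over all $k$. If $p=2$, then $k$ and the two vertices of the cycle form a ring. So $p\geq3$.

Call $(k,j_1,\ldots,j_p)$ \emph{critical} if $j_1\to\cdots\to j_p\to j_1$ is a cycle of $\cD_k$, $c_k(j_p)\neq c_k(j_1)$, and $k$ is not uniform on $\{j_1,\ldots,j_{p-1}\}$. A critical sequence exists. Indeed, on a shortest counterexample at least two vertices differ in $c_k$ from their successors. If deleting either one made $k$ uniform, then $k$ would be uniform on the whole cycle, because $p\geq3$.

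Take a critical sequence. In $\cD_k$ there is no arc $j_s\to j_p$ with $s\leq p-2$ and no arc $j_{p-1}\to j_1$, since either would close a shorter counterexample. The first fact shows that $j_1\to\cdots\to j_{p-1}$ is also a path in $\cD_{j_p}$. The second gives
$$
c_{j_{p-1}}(j_1)=c_{j_{p-1}}(k)\neq c_{j_{p-1}}(j_p),
$$
so $j_{p-1}\to j_1$ and $j_{p-1}\to k$ are arcs of $\cD_{j_p}$. By the minimality of $p$, the element $j_p$ is uniform on $\{j_1,\ldots,j_{p-1}\}$. It gives $k$ a different colour, because $j_p\to j_1$ in $\cD_k$.

Also $k\to j_1$ is an arc of $\cD_{j_p}$. Hence the rotated sequence $(j_p,k,j_1,\ldots,j_{p-1})$ is critical. Applying the previous paragraph to every rotation shows that $(k,j_1,\ldots,j_p)$ is a ring. This contradiction proves the claim.

Now fix $k$, and let $I$ be a strongly connected component of $\cD_k$ that no arc leaves. Then $c_j(l)=c_j(k)$ for all $j\in I$ and $l\notin I$, so each $j\in I$ is uniform on $\cN\setminus I$. It also follows that, for $l\notin I$, the digraphs $\cD_l$ and $\cD_k$ agree on $I$. Every arc inside $I$ lies on a directed cycle in $I$. By the claim, $l$ is uniform on $I$.
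\end{proof}

In the next three lemmas, $\K=\F_q$ is a subfield with $n=[\F:\K]\geq2$, and $Z$ is an admissible $\K$-subspace, written as in (\ref{eq:graph}). Let $\cN=\mathbb{Z}/n\mathbb{Z}$. A tilde denotes extension of scalars from $\K$ to $\F$. The map $v\otimes1\mapsto(v^{q^j})_j$, with powers taken entrywise, gives identifications
$$
\widetilde Y=\bigoplus_{j\in\cN}Y_j,\qquad \widetilde U=\bigoplus_{j\in\cN}U_j,
$$
where $Y_j$ is a copy of $Y$ and $U_j=Y_j\times Y_j$. For $I\subseteq\cN$ we write $Y_I$ and $U_I$ for the partial sums. The form $T_\K(a[\cdot\,,\cdot\,])$ extends to $\sum_ja^{q^j}[v_j,v_j']$.

\begin{lemma}\label{lem:key}
For every nonempty $I\subseteq\cN$ we have $\dim(\widetilde{Z^\circ}\cap U_I)\leq|I|-1$. There is a partition of $\cN$ into two nonempty parts such that equality holds for both.
\end{lemma}

\begin{proof}
Let $X=(X_j)_{j\in\cN}$ be indeterminates. On $\widetilde Y$ define the forms $E(X)(v,v')=\sum_jX_j[v_j,v_j']$ and $S(X)=D+E(X)$. Let $d$ be the linear functional with $d(v)^2=D(v,v)$, and let $\bar v$ be the class of $v$ modulo $\widetilde H$. Put
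$$
V=(\widetilde Y/\widetilde H)\oplus\F,\qquad \Gamma:\widetilde Y\to V,\quad \Gamma v=(\bar v,d(v)).
$$
For $z=(v,\xi)\in Z$ we have $T_\K(\det z)=d(v)^2$. Hence taking the first row gives an isomorphism
\begin{equation}\label{eq:cap}
\widetilde{Z^\circ}\cap U_I\ \cong\ \{v\in Y_I\cap\ker\Gamma:\ D(v,Y_l)=0\text{ for all }l\notin I\}.
\end{equation}

\emph{Step 1: a basis of the multi-affine polynomials.}
Extend a $\K$-basis of $H$ by $x_1,\ldots,x_n$ to a $\K$-basis of $Y$. For $J\subseteq\{1,\ldots,n\}$, consider the Gram determinant of $S(X)$ on the basis of $H$ together with the $x_s$, $s\in J$. The coefficient of $X_j$ in the Gram matrix is alternating of rank at most two. By Lemma \ref{lem:det}(1), $X_j$ occurs in the determinant only with exponents $0$ and $2$. So the determinant is $h_J^2$ for a multi-affine $h_J\in\F[X]$. The values $h_J(a)$, in the sense of Lemma \ref{lem:poly}, lie in $\K$.

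By Lemmas \ref{lem:dict} and \ref{lem:poly}(1), $h_\emptyset$ is a nonzero constant. Therefore the Schur complement $M(X)$ of the $H$-block of $S(X)$ has polynomial entries. It is a form on $\widetilde Y/\widetilde H$ that specializes to $M_a$. Its principal minors are $p_J^2$, where $p_J=h_J/h_\emptyset$. By Lemmas \ref{lem:det}(1), \ref{lem:dict} and \ref{lem:poly}(2),
\begin{equation}\label{eq:prod}
\det\bigl(M(X)+M(X')\bigr)^{1/2}=\sum_Jp_J(X)\,p_{J^c}(X')=c\prod_{j}(X_j+X_j'),\qquad c\neq0 .
\end{equation}
Comparing coefficients of the monomials in $X'$ shows that the $2^n$ polynomials $p_J$ span all multi-affine polynomials in $X$. So they form a basis.

Let $\delta:\widetilde Y/\widetilde H\to\F[X]$ be the linear map with $\delta(\bar x_s)=p_{\{s\}}$. Then $M(X)(x,x)=\delta(x)^2$, and
\begin{equation}\label{eq:delta}
\delta(x)\text{ is a nonconstant multi-affine polynomial whenever }x\neq0 .
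\end{equation}
Define an alternating form on $V$, with values in $\F[X]$, by
$$
\Omega\bigl((x,s),(x',s')\bigr)=M(X)(x,x')+\delta(x)\delta(x')+s'\delta(x)+s\delta(x').
$$
Let $\bigwedge^{+}V$ be the even part of the exterior algebra of $V$. Define an $\F$-linear map on it by
$$
\Psi(w_1\wedge\cdots\wedge w_{2k})=\Pf\bigl(\Omega(w_s,w_t)\bigr)_{s,t},\qquad \Psi(1)=1 .
$$
By Lemma \ref{lem:det}(2), $\Psi$ maps the standard basis to the polynomials $p_J$. Hence $\Psi$ is an isomorphism onto the space of multi-affine polynomials.

\emph{Step 2: singular restrictions.}
Regard $M(X)$ as a form on $\widetilde Y$, and put $R=M(X)+S(X)$. For new indeterminates $X''$ we have $R+E(X'')=M(X)+S(X+X'')$. Take the Schur complement of the $H$-block and use (\ref{eq:prod}). This shows that $\det(R+E(X''))$ is a constant multiple of $\prod_j(X_j'')^2$. On the other hand, Lemma \ref{lem:det}(1) in the standard basis of $\bigoplus_jY_j$ gives
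$$
\det\bigl(R+E(X'')\bigr)=\sum_{I\subseteq\cN}\det(R|_{Y_I})\prod_{j\notin I}(X_j'')^2 .
$$
So $R$ is singular on $Y_I$ for every nonempty $I$.

We have $R(v,v)=(\delta(\bar v)+d(v))^2$. The alternating form attached to $R$ in Lemma \ref{lem:det}(2) is therefore $\widehat R=P+E(X)$, where
$$
P(v,v')=\Omega(\Gamma v,\Gamma v')+D(v,v')+d(v)d(v').
$$
Since $Y_I$ has even dimension, that lemma gives
\begin{equation}\label{eq:sing}
\widehat R\text{ is singular on }Y_I\text{ for every nonempty }I\subseteq\cN .
\end{equation}
By Lemma \ref{lem:det}(1), it follows that $\Pf(P|_{Y_I})=\prod_{j\in I}X_j$ for all $I$.

\emph{Step 3: the inequality.}
The form $P$ is the pullback of $\Omega$ plus an alternating form with constant coefficients. By Lemma \ref{lem:det}(1), the Pfaffian of $P$ on any even number of vectors of $Y_I$ lies in $\Psi(\bigwedge^+\Gamma Y_I)$. In particular, each such Pfaffian is multi-affine. By Step 2, $\Psi(\bigwedge^+\Gamma Y_I)$ contains all $2^{|I|}$ multi-affine monomials in the $X_j$, $j\in I$. For nonempty $I$ this forces
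\begin{equation}\label{eq:lower}
\dim\Gamma Y_I\geq|I|+1 .
\end{equation}
As $\dim Y_I=2|I|$, the inequality of the lemma follows from (\ref{eq:cap}). Also, $\Gamma$ is injective on each $Y_j$.

\emph{Step 4: the colouring.}
We first show that
\begin{equation}\label{eq:noconst}
P(v,Y_l)\neq0\qquad\text{whenever }j\neq l\text{ and }0\neq v\in Y_j .
\end{equation}
Otherwise $\Psi(\Gamma v\wedge\Gamma v')$ is constant for every $v'\in Y_l$. Since $\Psi$ is injective and $\Psi(1)=1$, this gives $\Gamma v\wedge\Gamma v'=0$ for all such $v'$. That is impossible, because $\Gamma v\neq0$ and $\dim\Gamma Y_l=2$.

Now work over the field $\F(X)$. By (\ref{eq:sing}), $\widehat R$ vanishes on each $Y_j\times Y_j$. For $j\neq l$ the forms $\widehat R$ and $P$ agree on $Y_j\times Y_l$. This block is singular by (\ref{eq:sing}) with $I=\{j,l\}$, and it is nonzero by (\ref{eq:noconst}). So it has rank one. Let the colour $c_j(l)$ be the line
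$$
c_j(l)=\{v\in Y_j\otimes\F(X):P(v,Y_l)=0\}.
$$

Suppose that $(j_1,\ldots,j_p)$ is a ring, with subscripts modulo $p$. Let $e_s$ span $c_{j_s}(j_{s+1})$. Let $e_s'$ span the colour that $j_s$ gives to the remaining members. These $2p$ vectors form a basis of $Y_I\otimes\F(X)$, where $I=\{j_1,\ldots,j_p\}$. Under $\widehat R$, the vector $e_s'$ is orthogonal to $Y_{j_t}$ for all $t\neq s+1$, but not to $Y_{j_{s+1}}$. It is also orthogonal to $e'_{s+1}$, because $j_s$ is not the successor of $j_{s+1}$. Hence $e_{s+1}$ is the only basis vector that pairs nontrivially with $e_s'$. The Gram matrix thus has the shape $\left(\begin{smallmatrix}0&C\\ C^T&*\end{smallmatrix}\right)$ with $C$ an invertible monomial matrix. This contradicts (\ref{eq:sing}).

So there is no ring, and Lemma \ref{lem:split} provides a partition of $\cN$.

\emph{Step 5: equality.}
Let $I$ be either part, and let $l\notin I$. Since $l$ is uniform on $I$, the pairing $P$ on $Y_I\times Y_l$ has rank one. Let $e,e'$ be the standard basis of $Y_l$, and let $v,v'\in Y_I$. The Pfaffian of $P$ on $v,v',e,e'$ is
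$$
P(v,v')P(e,e')+P(v,e)P(v',e')+P(v,e')P(v',e)=X_l\,P(v,v').
$$
It is multi-affine by Step 3, so $P(v,v')$ does not involve $X_l$. Neither does $\Omega(\Gamma v,\Gamma v')$. This holds for every $l\notin I$. Therefore $\Psi$ embeds $\bigwedge^+\Gamma Y_I$ in the space of multi-affine polynomials in the $X_j$, $j\in I$. Equality follows in (\ref{eq:lower}), and $\dim(Y_I\cap\ker\Gamma)=|I|-1$.

Let $v\in Y_I\cap\ker\Gamma$ and $l\notin I$. Then $P(v,\cdot\,)=D(v,\cdot\,)$ has constant coefficients. Suppose that it is nonzero on $Y_l$. Its kernel there is spanned by a vector of $Y_l$ with coordinates in $\F$, and this vector must span the common line $c_l(j)$, $j\in I$. This contradicts (\ref{eq:noconst}). So $D(v,Y_l)=0$, and (\ref{eq:cap}) gives the required equality.
\end{proof}

\begin{lemma}\label{lem:descent}
The space $Z^\circ$ is a hyperplane of $Z$. There is a field $\K'$ with $\K\subsetneq\K'\subseteq\F$ such that the $\K'$-span $Z'$ of $Z^\circ$ is isotropic and has $2^m$ elements.
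\end{lemma}

\begin{proof}
Lemma \ref{lem:key} with $I=\cN$ gives $\dim Z^\circ=n-1$. Let $\omega(I)$ be the dimension of the projection of $\widetilde{Z^\circ}$ to $U_I$, so that
$$
\omega(I)=n-1-\dim(\widetilde{Z^\circ}\cap U_{\cN\setminus I}).
$$
By Lemma \ref{lem:key}, $\omega(I)\geq|I|$ for all $I\neq\cN$, with equality for some nonempty $I$ of size at most $n/2$. As the rank of a set of coordinate functionals, $\omega$ is submodular. It is invariant under translations of $\cN$, because the Frobenius map of the scalars preserves $\widetilde{Z^\circ}$ and permutes the $U_j$ cyclically.

Choose a nonempty $I$ of least size with $\omega(I)=|I|$. We may assume that $0\in I$. If a translate $I'$ meets $I$, then $I\cup I'\neq\cN$, and
$$
\omega(I\cap I')\leq\omega(I)+\omega(I')-\omega(I\cup I')\leq|I\cap I'|.
$$
Minimality gives $I'=I$. Hence $I$ is a subgroup of $\cN$, of some index $e\geq2$.

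Let $\K'=\F_{q^e}$. An element $\lambda\in\K'$ acts on $U_j$ as $\lambda^{q^j}$. The $\F$-span of these operators is the span of the projections onto the spaces $U_{I+j}$. So $\widetilde{Z'}$ is the direct sum of the $e$ projections of $\widetilde{Z^\circ}$, and $\dim_\K Z'=e|I|=n$.

The alternating form $T_\K\langle\cdot\,,\cdot\,\rangle$ on $Z'$ vanishes on the hyperplane $Z^\circ$, so its rank is at most $2$. It is the trace of an alternating $\K'$-bilinear form, so its rank is a multiple of $2e\geq4$. Hence it is zero.
\end{proof}

\begin{lemma}\label{lem:parity}
Let $Z'$ be as in Lemma \ref{lem:descent}.
\begin{enumerate}
\item[(1)] If $n$ is odd, then $Z'$ is admissible and $\{z\in Z':T_\K(\det z)=0\}=Z^\circ$.
\item[(2)] If $n$ is even, then $Z'=Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The restriction of $\beta_{ab}$ to $Z^\circ$ is alternating, and its radical has dimension at most one. So this radical is zero for odd $n$ and is a line for even $n$.

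(1) The radical of $\beta_{ab}$ on $Z'$ is a $\K'$-subspace that meets the $\K$-hyperplane $Z^\circ$ trivially. So it is zero, and $Z'$ is admissible. As $n$ is odd, $\beta_{ab}$ is not alternating on $Z'$. Now (\ref{eq:diag}) gives the second assertion.

(2) Choose $y\in Z$ with $T_\K(\det y)=1$. Let $A=\{z\in U:T_\K\langle z,Z^\circ\rangle=0\}$, which contains $Z$ and $Z'$. For $a\neq b$, let $p=p_a+p_b$ span the radical of $\beta_{ab}$ on $Z^\circ$. Define a linear functional on $A$ by
$$
\rho_{ab}(z)=\frac{T_\K\langle p_a,z\rangle}{T_\K\langle p_a,y\rangle}.
$$
The denominator is nonzero because $Z$ is admissible. We have $\rho_{ab}=\rho_{ba}$, because $p_a+p_b\in Z^\circ$.

We compute $\rho_{a\infty}$. Let $v_p\in H$ be the first row of $p$. Then $T_\K\langle p_\infty,(v,\xi)\rangle=S_a(v_p,v)$. As a function of $v\in Y$, this vanishes on the hyperplane $H_a\oplus(H\cap\ker d)$. The functional $v\mapsto d(v)+M_a(\bar v,\bar v)^{1/2}$ vanishes on the same hyperplane, and it equals $1$ on the first row of $y$. Hence, in the notation of the proof of Lemma \ref{lem:key},
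\begin{equation}\label{eq:rho}
\rho_{a\infty}(v,\xi)=d(v)+\delta(\bar v)(a).
\end{equation}

Fix $y'\in Z'\setminus Z^\circ$. We claim that $\rho_{ab}(y')$ is zero either for all pairs or for none. Suppose that it is zero for one pair. Then the radical of $\beta_{ab}$ on $Z'$ is a $\K'$-subspace that meets $Z^\circ$ exactly in $\K p$. So it has dimension two over $\K$ and dimension one over $\K'$, and it contains a vector outside $Z^\circ$. By (\ref{eq:diag}), $T_\K\circ\det$ vanishes on that vector, and hence on all of $Z'$. As $Z'$ is a $\K'$-space, $T_{\K'}\circ\det$ vanishes on it too.

Thus all the forms $\beta_{a'b'}$, taken over $\K'$, are alternating on $Z'$. One of them has a radical of dimension one, so $\dim_{\K'}Z'$ is odd and all of them are degenerate. Each of their radicals has $\K$-dimension at least two, so it meets $Z^\circ$ and contains the corresponding vector $p$. This proves the claim.

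By the claim, (\ref{eq:rho}) and Lemma \ref{lem:poly}(1), $\rho_{a\infty}(y')$ does not depend on $a$. Our hypotheses on $Z$ and $Z'$ are invariant under $\mathrm{SL}_2(\F)$. So for each $b$, the value $\rho_{ab}(y')$ does not depend on $a$. By symmetry in $a$ and $b$, it is a constant $c\in\K$. Put $z=y'+cy$. Then $\rho_{ab}(z)=0$ for all $a\neq b$.

By (\ref{eq:rho}), (\ref{eq:delta}) and Lemma \ref{lem:poly}, the first row of $z$ lies in $H\cap\ker d$. That is, $z\in Z^\circ+W_\infty$. By invariance, $z\in Z^\circ+W_a$ for every $a$. Changing $y'$ by an element of $Z^\circ$, we may assume that $z\in W_\infty$.

Suppose that $z\neq0$. For $a\in\F$, write $z=p+w$ with $p\in Z^\circ$ and $w\in W_a$. Then $p_\infty=z\in A$, so $p$ spans the radical of $\beta_{a\infty}$ on $Z^\circ$. Hence $\rho_{a\infty}=T_\K\langle z,\cdot\,\rangle/T_\K\langle z,y\rangle$ does not depend on $a$. But every $v\in Y$ is the first row of an element $(v,\xi)$ of $A$: take $\xi$ with $T_\K[\xi,\cdot\,]=D(v,\cdot\,)$. For $v\notin H$, the right side of (\ref{eq:rho}) does depend on $a$. This contradiction gives $z=0$. So $y'\in Z$ and $Z'=Z$.
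\end{proof}

\begin{theorem}\label{thm:chain}
An additive subgroup $Z$ of $U$ is admissible if and only if it is a chain space. In that case the matrices $y_0,\ldots,y_r$ can be chosen in the $\F$-span of $Z$.
\end{theorem}

\begin{proof}
One implication is Lemma \ref{lem:suff}. Let $Z$ be admissible, and let $\K$ be the subfield $\{\lambda\in\F:\lambda Z\subseteq Z\}$. We show by induction on $n=[\F:\K]$ that $Z$ is a chain space with $\K_r=\K$ and with all $y_i$ in the $\F$-span of $Z$.

If $n=1$, then $Z=\F y_0$, and $\det y_0\neq0$ by (\ref{eq:diag}). Let $n\geq2$, and take $\K'$ and $Z'$ from Lemma \ref{lem:descent}. Since $Z$ is not a $\K'$-space, $Z\neq Z'$. By Lemma \ref{lem:parity}, $n$ is odd and $Z'$ is admissible. By induction, $Z'=Z_{r-1}$ is a chain space whose last field contains $\K'$. Put $\K_r=\K$ and choose $y_r\in Z\setminus Z^\circ$. Lemma \ref{lem:parity}(1) shows that (\ref{eq:chain}) produces $Z_r=Z$. Finally, $Z'$ lies in the $\F$-span of $Z$.
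\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $m\geq1$. Let $Q$ be any $\Zf$-valued quadratic form on $\F^2$, and let $\pi:\F^2\to\F$ be any additive surjection. Then $\cC(Q,\pi)$ is a $(2^{2m}+2^m,2^m)$ codebook achieving the Levenshtein bound if and only if $Z(Q,\pi)$ is a chain space.

In that case, after the codewords are multiplied by scalars of modulus one, all entries lie in $\{0,1,\pm2^{-m/2},\pm\ii\,2^{-m/2}\}$. Every chain space equals $Z(Q,\pi)$ for some pair $(Q,\pi)$.
\end{theorem}

\begin{proof}
The first two statements follow from Lemma \ref{lem:codebook} and Theorem \ref{thm:chain}. For the last, write the chain space as in (\ref{eq:graph}) with $\K=\F_2$. Then choose $Q$ with $B_Q=D$ and $\pi$ with kernel $H$.
\end{proof}

\begin{remark}\label{rem:KW}
In step $i$ of (\ref{eq:chain}), the quotient $(Z_{i-1}^\circ)^\perp/Z_{i-1}^\circ$ with the form $T_i\circ\det$ is an orthogonal space of dimension $2n_i+2$ over $\K_i$. The $W_a$ induce an orthogonal spread in it, and $y_i$ spans an arbitrary nonsingular point. So the step lifts the symplectic spread induced in $Z_{i-1}^\perp/Z_{i-1}$ and projects it from that point, as in \cite{K82,KW04} and \cite[Definition 2.3]{DK15}. Theorem \ref{thm:main} therefore characterizes the outputs of the Kantor--Williams process.
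\end{remark}

\begin{corollary}
Let $m$ be a power of $2$. Then every optimal codebook $\cC(Q,\pi)$ arises from the classical codebook of the family $\tau(ax)$ by permuting coordinates and multiplying coordinates and codewords by scalars of modulus one.
\end{corollary}

\begin{proof}
The only odd chain has $r=0$, so $Z(Q,\pi)$ is an $\F$-space. Write it as in (\ref{eq:graph}) with $\K=\F$. Choose a basis $e,e'$ of $Y$ with $H=\F e'$ and $[e,e']=1$, and use $\bar e$ to identify $Y/H$ with $\F$. Then
$$
M_a(\bar e,\bar e)=D(e,e)+\frac{(D(e,e')+a)^2}{D(e',e')}.
$$
The form $B_Q+\tr\circ D$ vanishes on $H\times Y$, so it only adds a fixed form on $Y/H$ to each $\tr\circ M_a$. For the family in Lemma \ref{lem:codebook}, the difference $f_a-f_0$ therefore has bilinear form $\tr(\gamma^2a^2xx')$, where $\gamma^{2}=1/D(e',e')$. So $f_a-f_0$ is $\tau(\gamma ax)$ plus twice a linear functional.
\end{proof}

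We next make the answer explicit for a subclass that contains the forms of \cite{HY17,QMT19}.

\begin{theorem}\label{thm:explicit}
Let $\Phi$ be a $\Zf$-valued quadratic form on $\F\times\F$, and let $f_a(x)=\Phi(ax,x)$. Then $\cC_f$ is optimal if and only if
\begin{equation}\label{eq:explicit}
\begin{split}
f_a(x)={}&f_0(x)+\tau(\gamma ax)+2\tr(\eta ax)\\
&+2\sum_{i=1}^rq_i(\gamma_i\gamma ax)+2\sum_{i=0}^r\tr\bigl(\zeta_ix\,T_i(\gamma ax)\bigr)
\end{split}
\end{equation}
for some odd chain and some $\gamma\in\F^*$, $\eta,\zeta_0,\ldots,\zeta_r\in\F$ and $\gamma_i\in\K_i$ such that $1+\sum_{j=i}^r\gamma_j^2\neq0$ for $1\leq i\leq r$.
\end{theorem}

\begin{proof}
Write $\Phi(t,x)=\Phi(t,0)+\Phi(0,x)+2\tr(xL(t))$, and let $\tr(t'G(t))$ be the bilinear form of $\Phi(\cdot\,,0)$. Here $G$ and $L$ are additive maps of $\F$. We have $G=G^*$, where $*$ denotes the adjoint for the trace form. Then
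\begin{equation}\label{eq:Bfa}
B_{f_a-f_0}(x,x')=\tr\bigl(x'(aG(ax)+aL^*(x)+L(ax))\bigr).
\end{equation}
Let $Z[G,L]$ be the isotropic space of the matrices
$$
z(t)=\begin{pmatrix}0&G(t)\\ t&L(t)\end{pmatrix},\qquad t\in\F .
$$

We first show that $f$ is complete if and only if $Z[G,L]$ is admissible. For $a\neq b$ in $\F$, the $W_a$-component of $(v,\xi)$ has first row $(\xi+bv)/(a+b)$. Hence, over $\F_2$,
\begin{align*}
\beta_{ab}(z(t),z(t'))&=\tr\frac{t\,(L(t')+aG(t'))+t'(L(t)+bG(t))}{a+b},\\
\beta_{a\infty}(z(t),z(t'))&=\tr(t'G(t)).
\end{align*}
With $t=(a+b)x$ and $t'=(a+b)x'$, the first expression becomes $B_{f_a-f_b}(x,x')$. So it suffices to show that $G$ is invertible when $f$ is complete. Suppose that $G(t)=0$ with $t\neq0$. The additive map $x\mapsto tL^*(x)+xL(t)$ takes values in $\ker\tr$, so it has a root $x\neq0$. For $a=t/x$, this $x$ lies in the radical of (\ref{eq:Bfa}). Thus $f$ is not complete.

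Let $U'$ be the $\F$-space of matrices with upper left entry zero. An admissible subspace of $U'$ meets every $W_a$ trivially, so it contains no nonzero singular matrix. It therefore projects bijectively onto the lower left entry, and it has the form $Z[G,L]$. By Theorem \ref{thm:chain}, the admissible spaces $Z[G,L]$ are exactly the chain spaces with all $y_i\in U'$. We claim that, for a given odd chain, these are described by
\begin{equation}\label{eq:normal}
G(t)=\gamma\,G_1(\gamma t),\quad G_1=T_r+\sum_{i=1}^r\varepsilon_i(T_{i-1}+T_i),\quad L(t)=\sum_{i=0}^r\zeta_iT_i(\gamma t),
\end{equation}
with arbitrary $\gamma\in\F^*$, $\varepsilon_i\in\K_i^*$ and $\zeta_i\in\F$. Since $T_i(sT_{i-1}(s))=T_i(s)^2=T_i(sT_i(s))$, the formulas (\ref{eq:normal}) imply
\begin{equation}\label{eq:Tr}
T_r(\det z(t))=T_r(tG(t))=T_r(\gamma t)^2 .
\end{equation}

For $r=0$, the claim says that $G$ and $L$ are $\F$-linear and $G\neq0$, which is correct. Let $r\geq1$, and let $Z_{r-1}=Z[G',L']$ have parameters $\gamma',\varepsilon_i',\zeta_i'$. By (\ref{eq:Tr}) at level $r-1$, the space $Z_{r-1}^\circ$ corresponds to the hyperplane $T_r(\gamma't)=0$. The possible spaces $Z_r\subseteq U'$ are the $Z[G,L]$ such that $G$ and $L$ are $\K_r$-linear and agree with $G'$ and $L'$ on this hyperplane, $G=G^*$, and $T_r(tG(t))$ is not identically zero. These conditions mean that
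$$
G(t)=G'(t)+\mu\gamma'T_r(\gamma't),\qquad L(t)=L'(t)+\zeta_r'T_r(\gamma't),
$$
with $\mu\in\K_r\setminus\{1\}$ and $\zeta_r'\in\F$. Let $\nu^2=1+\mu$. Then (\ref{eq:normal}) holds with
$$
\gamma=\nu\gamma',\qquad \varepsilon_r=\nu^{-2},\qquad \varepsilon_i=\nu^{-2}\varepsilon_i'\ \ (i<r),\qquad \zeta_i=\nu^{-1}\zeta_i' .
$$
Every choice of parameters at level $r$ arises in this way, so the claim is proved.

Finally, put $\varepsilon_{r+1}=1$ and $\gamma_i^2=\varepsilon_i+\varepsilon_{i+1}$. Then $\varepsilon_i=1+\sum_{j\geq i}\gamma_j^2$, and
$$
G_1(t)=t+\sum_{i=1}^r\gamma_i^2\bigl(T_i(t)+t\bigr).
$$
By (\ref{eq:qi}), $\tr(t'G_1(t))$ is the bilinear form of $\tau(t)+2\sum_iq_i(\gamma_it)$. The map $G$ determines $\Phi(t,0)$ up to a term $2\tr(\eta t)$. So the families satisfying (\ref{eq:normal}) are exactly those in (\ref{eq:explicit}), and Lemma \ref{lem:complete} finishes the proof.
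\end{proof}

\begin{remark}
Take $f_0=0$, $\gamma=1$ and $\eta=\zeta_0=\cdots=\zeta_r=0$ in (\ref{eq:explicit}), and number the subfields in increasing order. The ``if'' part is then the main theorem of \cite{QMT19}. Allowing $\eta\neq0$ gives the second family of that paper. The ``only if'' part shows that their three hypotheses (nested subfields, odd indices and nonzero partial sums) lose no optimal family of the shape $f(ax)$, for odd or even $m$. In geometric terms, the parameters $\gamma_i$ and $\zeta_i$ correspond to the dilations and twists of \cite[Theorem 3.22]{DK15}, which go back to \cite{KW04}.
\end{remark}

We close with a connection to semifields. A biadditive product on $\F$ is a presemifield if it has no zero divisors. For the product below, this means that $(x\Lambda(x))^2$ is planar in the sense of Zhou \cite{Z13}; see also \cite{Q16}. The ``if'' part is due to Kantor \cite{K03}.

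\begin{proposition}\label{prop:semifield}
Let $\Lambda:\F\to\F$ be additive. The product
$$
x*y=xy+\bigl(x\Lambda(y)+y\Lambda(x)\bigr)^2
$$
is a presemifield if and only if $\Lambda(x)=\sum_{i=0}^rT_i(\zeta_ix)$ for some odd chain and some $\zeta_0,\ldots,\zeta_r\in\F$.
\end{proposition}

\begin{proof}
Take $\Phi(t,x)=\tau(t)+2\tr(t\Lambda(x))$, so that $G$ is the identity and $L=\Lambda^*$. Then
$$
B_{f_a-f_b}(x,y)=\tr\bigl((a+b)^2(x*y)\bigr).
$$
So $f$ is complete if and only if $y\mapsto x*y$ is surjective for each $x\neq0$. This holds if and only if $*$ has no zero divisors. By the proof of Theorem \ref{thm:explicit}, completeness is equivalent to (\ref{eq:normal}).

If (\ref{eq:normal}) holds with $G$ the identity, then (\ref{eq:Tr}) forces $\gamma=1$. Hence $\Lambda(x)=L^*(x)=\sum_iT_i(\zeta_ix)$. Conversely, the choice $\gamma=\varepsilon_1=\cdots=\varepsilon_r=1$ makes $G$ the identity and leaves the $\zeta_i$ arbitrary.
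\end{proof}

\section{Conclusion}

For every $m$, we have determined which pencils $Q(u,w)+2\tr(auw)$ give $(2^{2m}+2^m,2^m)$ codebooks achieving the Levenshtein bound through (\ref{eq:words}). Optimality alone forces a chain of subfields of odd index, together with the recursion (\ref{eq:chain}). This extends the main theorem of \cite{QMT19} to a necessary and sufficient condition, and it characterizes the construction of Kantor and Williams. A new optimal codebook with these parameters, for instance a nonclassical one when $m$ is a power of $2$, must therefore be sought outside this class.

\end{document}
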